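# ON THE INAPPROXIMABILITY OF PERFECT MATCHING BY SMALL SUBMODULAR FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A submodular formulation represents a polyhedron as an affine image of an affine section of a subdifferential of a submodular function on a distributive lattice. Its size is the cardinality of the ground set, and the function is arbitrary. Linear programs, polymatroid intersections and submodular flows, with side constraints, are special cases. We prove that, for large even $n$, every submodular formulation of size at most $2^{n^{1/200}}$ containing all the perfect matchings of $K_n$ also contains a point with weight less than $n^{-1/200}$ on some odd cut. It therefore underestimates the minimum cost of a perfect matching, for some $0$-$1$ costs, by a factor exceeding $n^{1/200}$. The main tool is a theorem on base polyhedra: the difference of two bases is the boundary of a flow whose total crossing of a given weighted family of sets is bounded by their slack on that family. The bound loses a factor polylogarithmic in the size of the ground set and in the range of the distances induced by the family.

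**Keywords:** Submodular functions, subdifferentials, Lovász extensions, extended formulations, perfect matchings, integrality gaps.

**Abbreviated title:** Submodular formulations of perfect matching.

## 1. Introduction

Fujishige [9] described the subdifferentials $\partial f(A)$ of a submodular function on a distributive lattice by their extreme points and rays. The rays are generated by flows in a Hasse diagram, and for a modular function the description reduces to a network flow problem. General subdifferentials are much richer. Together with linear equations they express polymatroid intersection, submodular flows and all linear programs, and they include matroid polytopes that have no linear formulation of subexponential size [17]. The other classical well-solved model of combinatorial optimization is nonbipartite matching (see [5]). One would like to know whether a suitable submodular function on a larger ground set expresses it as well, at least approximately.

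For linear programs the answer is known. Rothvoss [18] proved that the perfect matching polytope of Edmonds [6] requires size $2^{\Omega(n)}$, answering a question of Yannakakis [22]. Approximate linear formulations are treated in [2], [19], flow-based ones in [8], and semidefinite ones in [14]. These bounds do not apply to a subdifferential, which may impose exponentially many inequalities with no short description.

We show that submodular constraints do not help, even when a polynomial loss is allowed. For large even $n$, a submodular relaxation of perfect matching in $K_n$ on at most $2^{n^{1/200}}$ elements cannot imply all the odd cut inequalities $z(\delta(U))\ge 1$, even with the right-hand side lowered to $n^{-1/200}$ (Theorem 2.1). No symmetry, integrality or computability is assumed. For the proof we give a quantitative counterpart of the flow description in [9], in which sets need only be nearly tight (Theorem 3.2). We then show that a small formulation treats a few random matching edges separately, and we obtain a contradiction by sorting the dual vectors of the odd segments of an alternating cycle.

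## 2. Definitions and Preliminaries

Let $E$ be a finite set, and let $\mathcal D\subseteq 2^E$ contain $\emptyset$ and $E$ and be closed under union and intersection. We write $\chi(X)$ for a characteristic vector, $x(X)=\sum_{i\in X}x(i)$ and $[h]=\{1,\dots,h\}$. A set is *odd* if its cardinality is odd. For a submodular function $f:\mathcal D\to\mathbb R$ and $A\in\mathcal D$, put

$$\partial f(A)=\{x\in\mathbb R^E \mid \forall X\in\mathcal D:\ x(X)-x(A)\le f(X)-f(A)\}.\tag{2.1}$$

When $f(\emptyset)=0$, the *base polyhedron* is $B(f)=\{x\in\partial f(\emptyset)\mid x(E)=f(E)\}$. A *submodular formulation* of *size* $|E|$ of a polyhedron $Q$ is a representation

$$Q=\pi(\partial f(A)\cap H),\tag{2.2}$$

where $H$ is an affine subspace and $\pi$ is an affine map.

Orthants, submodular polyhedra and supermodular polyhedra are subdifferentials, and so are direct products of subdifferentials. Hence (2.2) covers every line-free projection of a system consisting of linear equations, linear inequalities and requirements that affine images of the variables lie in such polyhedra. The size is the number of explicit inequalities plus the total size of the ground sets.

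Let $V$ be the vertex set of $K_n$, with $n$ even. For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$. For a perfect matching $M$, put $k(U,M)=|M\cap\delta(U)|$.

**Theorem 2.1:** Let $n$ be even and sufficiently large. Suppose that $Q$ contains $\chi(M)$ for every perfect matching $M$ of $K_n$ and has a submodular formulation of size at most $2^{n^{1/200}}$. Then there are $z\in Q$ and an odd set $U\subseteq V$ such that

$$z(\delta(U))<n^{-1/200}.\tag{2.3}$$

For the cost vector $\chi(\delta(U))$, which satisfies the triangle inequality, the cheapest perfect matching costs $1$. Thus (2.3) gives the gap claimed above. The proof is completed in Section 6. We use two classical facts.

**Lemma 2.2** ([10, Section 3.1]): A nonempty intersection of $B(f)$ with a bounded box is $B(f')$ for a submodular function $f':2^E\to\mathbb R$. The value $f'(X)$ is the maximum of $x(X)$ over the intersection.

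For the rest of this section and in Section 3, let $\mathcal D=2^E$ and $f(\emptyset)=0$. For $x\in B(f)$, put $g_x(X)=f(X)-x(X)\ge0$.

**Lemma 2.3** ([7], [11]): The Lovász extension of $g_x$ satisfies

$$\hat g_x(c):=\int_{-\infty}^{\infty}g_x(\{i\mid c(i)\ge\theta\})\,d\theta=\max_{x'\in B(f)}\langle c,x'-x\rangle\qquad(c\in\mathbb R^E).\tag{2.4}$$

Thus $\hat g_x$ is nonnegative, sublinear and unchanged by adding a constant vector. It also satisfies $\hat g_x(c\vee c')+\hat g_x(c\wedge c')\le\hat g_x(c)+\hat g_x(c')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. If $c^{(1)}\le\dots\le c^{(q)}$ arise by sorting $c^1,\dots,c^q$ in each coordinate, a sorting network therefore gives

$$\sum_j\hat g_x(c^{(j)})\le\sum_j\hat g_x(c^j).\tag{2.5}$$

A *weight* is a function $\lambda:2^E\to\mathbb R_+$. It defines a vector, a pseudometric and a slack by

$$c_\lambda=\sum_X\lambda(X)\chi(X),\qquad d_\lambda(i,j)=\sum_{X\text{ separates }i,j}\lambda(X),\qquad \sigma_\lambda(x)=\sum_X\lambda(X)g_x(X).\tag{2.6}$$

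A vector $\tau$ is *$\eta$-Lipschitz* for $d_\lambda$ if $|\tau(i)-\tau(j)|\le\eta\, d_\lambda(i,j)$ for all $i,j$. The vector $c_\lambda$ is $1$-Lipschitz, and

$$\langle c_\lambda,x'-x\rangle=\sigma_\lambda(x)-\sigma_\lambda(x').\tag{2.7}$$

Given an integer $T\ge2$, we call $\lambda$ *$T$-moderate* if $|E|\le2^T$ and $2^{-T}\le d_\lambda(i,j)\le2^T$ for all $i\ne j$. Averages of $T$-moderate weights are $T$-moderate. All constants in $O(\cdot)$ are absolute.

## 3. Flows between Bases

Two bases that are tight on a family of sets have equal sums on every class of the partition generated by the family. We first prove a quantitative form of this fact. The recursion on random sets in the proof is due to Razborov [16]. It requires control of complements, which we obtain by translating the Lovász extension.

**Lemma 3.1:** Let $x,x'\in B(f)$, $\Gamma=\hat g_x+\hat g_{x'}$ and $c^1,\dots,c^q\in\mathbb Z^E$. Let $\Pi$ be the partition of $E$ according to the parities of $c^1(i),\dots,c^q(i)$. Then

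$$\sum_{C\in\Pi}|x(C)-x'(C)|\le(8q+10)\sum_{l=1}^q\Gamma(c^l).\tag{3.1}$$

(Proof) Put $s=\sum_l\Gamma(c^l)$, $c=\sum_lc^l$ and $F(X)=\Gamma(c+\chi(X))$. Then $F$ is nonnegative and submodular, and $F(\emptyset)=F(E)\le s$. Let $A_l$ be the set where $c^l$ is odd, and denote complements by a bar. We have

$$c^l+\chi(A_l)=2\lceil c^l/2\rceil,\qquad c^l+\chi(\bar A_l)=2\lfloor c^l/2\rfloor+\chi(E).$$

Separating odd and even levels in (2.4) gives $\Gamma(\lceil c^l/2\rceil)+\Gamma(\lfloor c^l/2\rfloor)=\Gamma(c^l)$. By sublinearity,

$$F(A_l)+F(\bar A_l)\le2s.\tag{3.2}$$

Let $a_l$ be the mean of $F$ over all unions of classes of the partition generated by $A_1,\dots,A_l$, so that $a_0\le s$. Let $Y,Y'$ be independent uniformly random such unions for the index $l-1$. Both

$$(Y\cap A_l)\cup(Y'\cap\bar A_l)\qquad\text{and}\qquad(Y\cup A_l)\cap(Y'\cup\bar A_l)$$

are uniformly random such unions for the index $l$. Nonnegativity, submodularity and (3.2) give

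$$2a_l\le\mathbb E\,[F(Y\cap A_l)+F(Y'\cap\bar A_l)+F(Y\cup A_l)+F(Y'\cup\bar A_l)]\le2a_{l-1}+2s.$$

Hence $a_q\le(q+1)s$.

Let $X$ be any union of classes of $\Pi$. Choose a uniformly random union $Y$, and let $Y'$ agree with $Y$ on $X$ and with $\bar Y$ outside $X$. Then $X=(Y\cap Y')\cup(\bar Y\cap\bar Y')$, and each of the four sets is uniformly distributed. So $F(X)\le4a_q$. By (2.4),

$$|x(X)-x'(X)|\le\Gamma(c+\chi(X))+\Gamma(c)\le(4q+5)s.$$

Apply this to the union of the classes on which $x-x'$ has positive sum, and to its complement. Q.E.D.

We now apply the lemma at every distance scale, as in the usual estimates of transportation costs by hierarchical partitions (cf. [4]).

**Theorem 3.2:** There is $K=O(T^3)$ such that, for every $T$-moderate weight $\lambda$, all $x,x'\in B(f)$ and every $\tau$ that is $1$-Lipschitz for $d_\lambda$,

$$|\langle\tau,x-x'\rangle|\le K(\sigma_\lambda(x)+\sigma_\lambda(x')).\tag{3.3}$$

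Equivalently, there is a flow $\phi:E\times E\to\mathbb R_+$, zero on the diagonal, such that

$$x-x'=\sum_{i,j}\phi(i,j)\bigl(\chi(\{i\})-\chi(\{j\})\bigr),\qquad\sum_{i,j}\phi(i,j)d_\lambda(i,j)\le K(\sigma_\lambda(x)+\sigma_\lambda(x')).\tag{3.4}$$

(Proof) The equivalence is the duality theorem for minimum cost flows. Put $\sigma=\sigma_\lambda(x)+\sigma_\lambda(x')$, and let $\Gamma$ be as in Lemma 3.1.

Fix an integer $h\in[-T,T]$. Let $c=\sum_XN_X\chi(X)$, where the $N_X$ are independent Poisson variables with means $2^{-h}\lambda(X)$. Then $\mathbb E\,\Gamma(c)\le2^{-h}\sigma$. If $d_\lambda(i,j)\ge2^h$, then $c(i)-c(j)$ has the parity of a Poisson variable of mean at least $1$, so it is odd with probability greater than $0.4$.

Take $5T$ independent copies of $c$. Their parities separate all such pairs except with probability at most $4^T0.6^{5T}<1/2$. By Markov's inequality, we can fix an outcome in which they do so and their $\Gamma$-values sum to at most $10T2^{-h}\sigma$. Let $\Pi_h$ be the resulting partition.

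Obtain $\tau_h$ by replacing $\tau$ on each class of $\Pi_h$ by its value at one member of the class. Let $\tau_{T+1}$ be constantly equal to some value of $\tau$. Then $\tau_{-T}=\tau$ and $\|\tau_h-\tau\|_\infty\le2^h$. Thus $\tau_h-\tau_{h+1}$ is bounded by $3\cdot2^h$. It is determined by the parities of at most $10T$ vectors whose $\Gamma$-values sum to at most $15T2^{-h}\sigma$. Lemma 3.1 gives $|\langle\tau_h-\tau_{h+1},x-x'\rangle|=O(T^2\sigma)$. Sum over $h$, and use $x(E)=x'(E)$. Q.E.D.

The factor $K$ almost disappears when the Lipschitz vector is a small perturbation of $c_\lambda$.

**Corollary 3.3:** Let $\lambda$ be $T$-moderate, and let $\tau$ be $\eta$-Lipschitz for $d_\lambda$ with $\eta K\le1$. Then every $x\in B(f)$ satisfies

$$\hat g_x(c_\lambda+\tau)\le(1+\eta K)\sigma_\lambda(x).\tag{3.5}$$

(Proof) By (2.7) and (3.3), every $x'\in B(f)$ satisfies

$$\langle c_\lambda+\tau,x'-x\rangle\le(1+\eta K)\sigma_\lambda(x)-(1-\eta K)\sigma_\lambda(x').$$

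Now use (2.4) and $\sigma_\lambda(x')\ge0$. Q.E.D.

## 4. Normalization and Rounding of Dual Vectors

From here until the end of the proof of Theorem 2.1, we suppose that $Q$ satisfies its hypotheses but not its conclusion. We put

$$\rho=n^{-1/200},\qquad T=\lfloor n^{1/170}\rfloor,\qquad\eta=T^{-5},\qquad\gamma=T^{-19}.\tag{4.1}$$

The first lemma replaces $E$ and $f$ by new ones. It is the reason why no assumption on the values of $f$ is needed.

**Lemma 4.1:** There are a submodular function $f:2^E\to\mathbb R$ with $f(\emptyset)=0$, bases $x_M\in B(f)$ indexed by the perfect matchings, and $T$-moderate weights $\lambda_U$ indexed by the odd sets, such that

$$\sigma_{\lambda_U}(x_M)=k(U,M)-\rho_U,\qquad\rho_U\ge\rho/2.\tag{4.2}$$

(Proof) Choose preimages $x_M$ of the vectors $\chi(M)$ in (2.2). Let $\rho_U\ge\rho$ be the minimum of $z(\delta(U))$ on $Q$. By linear programming duality, $k(U,M)-\rho_U$ is a nonnegative combination of the slacks of $x_M$ in (2.1), with coefficients $\lambda_U(X)$ independent of $M$.

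Adjoin two elements $o,o'$. Use the lattice consisting of $\emptyset$, the whole new ground set and the sets $X\cup\{o\}$ for $X\in\mathcal D$, with respective values $0$, $0$ and $f(X)-f(A)$. Put $x_M(o)=-x_M(A)$ and $x_M(o')=-x_M(E-A)$. The slacks are unchanged. So we may assume that the $x_M$ are bases, on a ground set of size $N\le2^{n^{1/200}}+2$.

Put $a(X)=\max_Mg_{x_M}(X)$ for $X\in\mathcal D$. Then $|x_M(X)-x_{M'}(X)|\le a(X)$ and $\lambda_U(X)a(X)\le n$. Both $a(X\cup Y)$ and $a(X\cap Y)$ are at most $a(X)+a(Y)$. The vectors $(g_{x_M}(X))_M$ span a space of dimension at most $N+1$. By Carathéodory's theorem, we may assume that each $\lambda_U$ is supported on at most $N+1$ sets, all with $a(X)>0$.

Consider the partition generated by $\{X\in\mathcal D\mid a(X)\le w\}$ as $w$ increases through the positive values of $a$. At most $N$ distinct partitions $\Pi_1,\Pi_2,\dots$ occur. Let $w_h$ be the value at which $\Pi_h$ first occurs. A class $C$ of $\Pi_h$ has the form $Y-(Y\cap Y')$, where $Y$ is an intersection and $Y'$ a union of generators, with at most $N$ generators in all. Hence

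$$|x_M(C)-x_{M'}(C)|\le2Nw_h.\tag{4.3}$$

Restrict $f/w_h$ to the members of $\mathcal D$ that are unions of classes of $\Pi_h$, and regard $\Pi_h$ as its ground set. Take the direct sum over $h$, with bases $(x_M(C)/w_h)_{h,C}$. For $X$ in the support of $\lambda_U$, let $h$ be the largest index with $w_h\le a(X)$. Then $X$ is a union of classes of $\Pi_h$. Place it in the $h$th summand, with weight $w_h\lambda_U(X)\le n$. This preserves $\sigma_{\lambda_U}(x_M)$. There are now at most $N^2$ elements, and each $\lambda_U$ has total weight at most $(N+1)n$.

By (4.3), all the $x_M$ lie in a box with sides $2N$. Apply Lemma 2.2 to this box. It lowers each $g_{x_M}(X)$ by a nonnegative amount independent of $M$, so it can only increase $\rho_U$. Afterwards $g_{x_M}(\{i\})\le2N$ for every $i$.

Finally, add weight $2^{-T}$ to every singleton. This raises the slack by $2^{-T}(\sum_if(\{i\})-f(E))$, which is independent of $M$ and at most $2^{1-T}N^3\le\rho/2$. The weights are now $T$-moderate. Q.E.D.

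A *state* is a pair $S=(J,W)$, where $J$ is a matching and $W$ is an odd set of vertices not covered by $J$. Let $\lambda_S$ be the mean of $\lambda_U$, where $U$ consists of $W$ and the ends of a uniformly random subset of $J$. Write $c_S,d_S,\sigma_S$ for the corresponding objects in (2.6).

To *reveal* an edge, choose $e\in J$ uniformly and move to $(J-\{e\},W)$ or to $(J-\{e\},W\cup e)$, each with probability $1/2$. Repeating this gives a *revealing process*, along which $\lambda_S$ is a martingale. We call a pseudometric $D\le1$ on states *slow* if every revealing process $S_0,S_1,\dots$, stopped while at least $n/8$ edges remain, satisfies

$$\mathbb E\sum_\ell D(S_{\ell-1},S_\ell)\le T^{28}\sqrt n.\tag{4.4}$$

We round the vectors $c_S$ so that most coordinates remain exactly unchanged when an edge is revealed. The construction uses clustering by random shifts [13], padded points [12] and correlated sampling (see [1]). The entropy argument is of the kind used in [15].

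**Lemma 4.2:** There are vectors $\tilde c_S,c'_S\in\mathbb R^E$, depending only on the state $S$ and a common random seed $\omega$, with the following properties.

(i) The vector $\tilde c_S-c_S$ is always $\eta$-Lipschitz for $d_S$.

(ii) $\Pr_\omega[\tilde c_S(i)\ne c'_S(i)]\le\gamma$ for all $S$ and $i$.

(iii) The following pseudometrics are slow, for all $i$ and all $j\ne i$:

$$D_i(S,S')=\Pr_\omega[c'_S(i)\ne c'_{S'}(i)],\qquad D_{ij}(S,S')=\min\Bigl\{1,\Bigl|\ln\frac{d_S(i,j)}{d_{S'}(i,j)}\Bigr|\Bigr\}.\tag{4.5}$$

(Proof) Put $\beta=\gamma/(4T+2)$ and $\kappa=\eta\beta/8$. The seed consists of independent standard Gumbel variables $\xi_{h,j}$, for integers $h\in[-T,T]$ and $j\in E$, and an independent uniform variable $\zeta\in[0,1]$. Let $\nu_h=\nu_h(S,i)$ be the element $j$ with the largest score $\xi_{h,j}-2^{-h}d_S(i,j)$. Its distribution is

$$p_S(j)=\exp\bigl(-2^{-h}d_S(i,j)-\Phi(S)\bigr),\qquad\Phi(S)=\ln\sum_j\exp\bigl(-2^{-h}d_S(i,j)\bigr)\in[0,T].\tag{4.6}$$

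Set $\nu_{-T-1}=i$, and let $\nu_{T+1}$ be a fixed element $i_0$. Define

$$\Delta_h=c_S(\nu_{h-1})-c_S(\nu_h),\qquad c'_S(i)=\sum_{h=-T}^{T+1}\kappa2^h\Bigl\lfloor\frac{\Delta_h}{\kappa2^h}+\zeta\Bigr\rfloor.\tag{4.7}$$

Then $c'_S(i)-c_S(i)+c_S(i_0)$ is a sum of rounding errors. The $h$th error has absolute value at most $\kappa2^h$ and depends on $i$ only through $\nu_{h-1}$ and $\nu_h$.

Call $i$ *padded* if, for every $h\in[-T,T]$, the winning score exceeds all the others by more than $2\beta$. A given $j$ wins by this margin with probability

$$\frac{p_S(j)}{p_S(j)+e^{2\beta}(1-p_S(j))}\ge e^{-2\beta}p_S(j).$$

So $i$ is padded with probability at least $1-\gamma$.

Let $i$ be padded, $j\ne i$ and $d=d_S(i,j)$. If $\beta2^{h-1}\ge d$, then $h>-T$, and $i,j$ have the same $\nu_{h-1}$ and the same $\nu_h$. Their total errors therefore differ by at most

$$2\kappa\sum_{2^h<2d/\beta}2^h\le8\kappa d/\beta=\eta d.$$

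Thus $c'_S-c_S$ is $\eta$-Lipschitz on the padded elements. Extend it to an $\eta$-Lipschitz vector on $E$, and define $\tilde c_S$ by adding the extension to $c_S$. This proves (i) and (ii).

For (iii), let $S'$ be obtained from $S=(J,W)$ by revealing an edge, where $|J|\ge n/8$. Fix $j\ne j'$, and let $F(U)$ be either $c_{\lambda_U}(j)-c_{\lambda_U}(j')$ or $d_{\lambda_U}(j,j')$. Write $F_S$ for its mean in the state $S$, and let $z_e=\pm1$ record whether $e\subseteq U$. Revealing $e$ changes $F_S$ by $\pm\mathbb E[Fz_e]$.

For suitable signs $s_e$, we have $\sum_e|\mathbb E[Fz_e]|=\mathbb E[F\sum_es_ez_e]$. Split this expectation according to whether $|\sum_es_ez_e|\le3\sqrt{nT}$. Since $\mathbb E|F|\le d_S(j,j')$ and $|F|\le2^T$, Hoeffding's inequality bounds it by

$$3\sqrt{nT}\,d_S(j,j')+2^Tn\cdot2e^{-9T}\le4\sqrt{nT}\,d_S(j,j').$$

Consequently,

$$\mathbb E|F_{S'}-F_S|\le32\sqrt{T/n}\;d_S(j,j').\tag{4.8}$$

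As $\min\{1,|\ln(1+v)|\}\le2|v|$, it follows that each $D_{ij}$ is slow.

It remains to treat $D_i$. Fix $h\in[-T,T]$, and put $p=p_S$ and $p'=p_{S'}$. Both $\nu_h(S,i)$ and $\nu_h(S',i)$ equal $j$ with probability

$$\Bigl(\sum_l\max\Bigl\{\frac{p(l)}{p(j)},\frac{p'(l)}{p'(j)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{p(j),p'(j)\}}{\sum_l\max\{p(l),p'(l)\}}.$$

Summing over $j$ shows that they differ with probability at most $\|p-p'\|_1$. Since $d_S$ is a martingale, (4.6) gives

$$\mathbb E\sum_jp(j)\ln\frac{p(j)}{p'(j)}=\mathbb E\,\Phi(S')-\Phi(S).$$

Over the whole process, these relative entropies have expected sum at most $T$. By the Pinsker and Cauchy–Schwarz inequalities, $\nu_h$ changes at most $\sqrt{2nT}$ times in expectation. All scales together contribute $O(T^{3/2}\sqrt n)$.

If no $\nu_h$ changes, then $c'_S(i)$ can change only through a floor in (4.7). The mean of $2^{-h}d_S(i,\nu_h)$ is the entropy of $p_S$ minus $\Phi(S)$, and so is at most $T$. Hence $\mathbb E\,d_S(\nu_{h-1},\nu_h)=O(T2^h)$, also for the two extreme indices. By (4.8) and the uniformity of $\zeta$, the $h$th floor, evaluated with the old $\nu_{h-1},\nu_h$, changes in one step with probability $O(T\sqrt{T/n}/\kappa)$. Summing over scales and steps gives $O(T^{5/2}\sqrt n/\kappa)=O(T^{27.5}\sqrt n)$. This proves (4.4). Q.E.D.

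## 5. Locality of Small Formulations

A small linear formulation behaves, on a random part of the input, like a sum of functions of few variables [3], [18]. We need a corresponding statement for nonlinear functions of the dual vectors. Let $G$ be the least odd integer with $G\ge T^{11}$, and put

$$L=TG+2,\qquad R=T^{94},\qquad m=2LR.\tag{5.1}$$

Note that $m=o(n)$.

A *background* consists of a uniformly random set $Z\subseteq V$ of size $m$, a uniformly random ordered perfect matching $J_0=\{e_1,e_2,\dots\}$ of $V-Z$, and independent fair bits $b_1,b_2,\dots$. For odd $u\subseteq Z$ and $0\le\ell\le n/4$, put

$$S_\ell(u)=\Bigl(\{e_h\mid h>\ell\},\ u\cup\bigcup\{e_h\mid h\le\ell,\ b_h=1\}\Bigr).\tag{5.2}$$

Given $Z$, $u$ and the unordered matching $J_0$, this is a revealing process. A *random time* is a uniformly random element $\ell$ of $I=\{1\le\ell\le n/4\mid b_\ell=0\}$, or $0$ if $I$ is empty.

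Label $Z$ by a uniformly random bijection $y:[L]\times[R]\times[2]\to Z$. We call the first coordinate the *column* and the second the *row*. A *pattern* is an odd set $\alpha\subseteq[L]\times[2]$. For a choice of rows $r\in[R]^L$, write

$$S_\ell(\alpha,r)=S_\ell\bigl(\{y(w,r_w,\epsilon)\mid(w,\epsilon)\in\alpha\}\bigr).$$

**Lemma 5.1:** With probability at least $1-2^{-3T}$, the background and $y$ have the following property. Let $C\subseteq[L-2]$, and fix the rows $r_w$ for $w\in C$ arbitrarily. Let $\alpha,\alpha'\subseteq[L-2]\times[2]$ be patterns that agree on $C$ and each occupy at most $h$ columns outside $C$. Then every $D$ in (4.5) satisfies

$$\mathbb E\,D\bigl(S_\ell(\alpha,r),S_\ell(\alpha',r)\bigr)\le(2h+4)T^{-40},\tag{5.3}$$

where the expectation is over a random time and uniformly random rows outside $C$.

(Proof) Put $t=LT=O(T^{13})$ and $B=T^{28}\sqrt n$. First fix $D$, an arbitrary pattern $\alpha$ and rows $r$, and abbreviate $S_\ell=S_\ell(\alpha,r)$.

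Let $X_\ell$ be the $D$-distance between the two possible results of revealing $e_\ell$ in $S_{\ell-1}$. By (4.4) and the triangle inequality, the sum of the $X_\ell$ after any stopping time has conditional mean at most $2B$. It exceeds $4B$ with probability at most $1/2$. Since $X_\ell\le1$, iteration gives

$$\sum_\ell X_\ell\le(4B+1)t\tag{5.4}$$

except with probability $2^{-t}$.

For $S_\ell=(J,W)$, let $O_\ell$ be the set of vertices neither covered by $J$ nor contained in $W$. For a pair $e\subseteq O_\ell$, write $S_\ell+e=(J,W\cup e)$. Let $s_\ell$ be the mean of $D(S_\ell,S_\ell+e)$ over all such pairs.

Condition on all the bits and on $S_\ell,S_{\ell+1},\dots$. The vertices of $O_\ell$ are then assigned uniformly to their roles, which are the unused labels of $Z$ and the ends of the edges $e_j$ with $j\le\ell$ and $b_j=0$. In particular, for $\ell\in I$ the conditional mean of $X_\ell$ is $s_\ell$. Azuma's inequality, applied backward in time, gives

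$$\sum_{\ell\in I}s_\ell\le\sum_{\ell\in I}X_\ell+\sqrt{nt}\tag{5.5}$$

except with probability $2^{-t}$.

Next take distinct $(w,\epsilon),(w',\epsilon')$ in columns unoccupied by $\alpha$, and a shift $v$ modulo $R$, with $v=0$ if $w=w'$. Consider the $R$ disjoint pairs

$$\{y(w,j,\epsilon),\,y(w',j+v,\epsilon')\}\qquad(j\in[R]).\tag{5.6}$$

Under the same conditioning, the average of $D(S_\ell,S_\ell+e)$ over these pairs has mean $s_\ell$. Exchanging the roles of two vertices changes the average by at most $2/R$. Expose the $2R$ vertices one at a time. Azuma's inequality shows that the average is at most $s_\ell+4\sqrt{t/R}$, except with probability $2^{-t}$.

There are $2^{O(T+L\log T)}\le2^{t/2}$ choices of $D,\alpha,r,\ell$ and (5.6). Also $|I|\ge n/10$ except with probability $e^{-\Omega(n)}$. So, with probability at least $1-2^{-3T}$, all these estimates hold together. In that case the mean of $D(S_\ell,S_\ell+e)$, over a random time and a random pair in (5.6), is always at most

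$$O\bigl(Bt/n+\sqrt{t/n}+\sqrt{t/R}\bigr)=O(T^{-40.5})\le T^{-40}.\tag{5.7}$$

A *move* adds to a pattern two elements whose columns are outside $C$ and previously unoccupied, or reverses such an addition. Condition on the rows of all the other columns. The added pair is then uniform in a mixture of families (5.6). By (5.7), each move has expected $D$-length at most $T^{-40}$.

Starting with $\alpha$, delete the doubly occupied columns outside $C$ one at a time, and the singly occupied ones two at a time. If one element remains outside $C$, add $(L-1,1)$ and $(L,1)$, and then delete that element together with $(L,1)$. After at most $h+2$ moves we reach a pattern that depends only on the restriction of $\alpha$ to $C$. The same pattern is reached from $\alpha'$, and (5.3) follows. Q.E.D.

Now consider the following experiment. Choose a background, a random time $\ell$, a seed $\omega$ and a uniformly random injection $p:[2T]\to Z$. For odd $a\subseteq[2T]$, write

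$$\tilde c_a=\tilde c_{S_\ell(p(a))}.\tag{5.8}$$

Let $x_*\in B(f)$ be the mean of $x_M$ over all the perfect matchings containing $J_0$. Given a partition $\mathcal N$ of $[2T]$ into pairs, let $M(\mathcal N)$ be a uniformly random perfect matching containing $J_0$ and the images of these pairs under $p$.

For a family $\mathcal A$ of odd subsets of $[2T]$, call $v\in\mathbb R^{\mathcal A}$ *$\mathcal N$-simple* if there is a pair $e\in\mathcal N$ such that $v_a$ depends only on $a\cap e$.

**Theorem 5.2:** Let $|\mathcal A|\le4T$. Let $\Psi:\mathbb R^{\mathcal A}\to\mathbb R$ be $1$-Lipschitz for the maximum norm and vanish on all $\mathcal N$-simple vectors. Define $\psi(i)=\Psi((\tilde c_a(i))_{a\in\mathcal A})$ for $i\in E$. Then

$$\bigl|\mathbb E\langle\psi,x_{M(\mathcal N)}-x_*\rangle\bigr|=O(1/T).\tag{5.9}$$

(Proof) Identify $[2T]$ with $[T]\times[2]$ so that the pairs of $\mathcal N$ are $\{l\}\times[2]$. We realize the experiment using the labeling $y$. Let $M$ consist of $J_0$ and all the edges $\{y(w,j,1),y(w,j,2)\}$. Divide $[L-2]$ into $T$ groups of $G$ columns. Choose $P=(P_1,\dots,P_T)$ uniformly, with $P_l$ in the $l$th group, and choose $r\in[R]^L$ uniformly. With $p(l,\epsilon)=y(P_l,r_{P_l},\epsilon)$, the pair $(p,M)$ has the required distribution.

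For $a\in\mathcal A$ define

$$a^P=\{(P_l,\epsilon)\mid(l,\epsilon)\in a\},\qquad a^*=\{(w,\epsilon)\mid(l,\epsilon)\in a,\ w\text{ in group }l\}.$$

Both are patterns, since $G$ is odd, and they agree on the columns of $P$. The state in (5.8) is $S_\ell(a^P,r)$. Call $i\in E$ *bad* if $(\tilde c_a(i))_a$ is not $\mathcal N$-simple. The proof has three steps.

*(I) A flow.* Let $\mathcal Y$ consist of $y$ and the unordered matching $J_0$. It determines $x_M$ and $x_*$. Let $\lambda$ be the average of the weights of $S_0(a^P,r)$ and $S_0(a^*,r)$ over $a$, $P$ and $r$, with the two kinds counted equally. By (4.2), both $\sigma_\lambda(x_M)$ and $\sigma_\lambda(x_*)$ are at most $2L$. Theorem 3.2 gives a flow $\phi$ for $x_M-x_*$, depending only on $\mathcal Y$, such that

$$\sum_{i,j}\phi(i,j)d_\lambda(i,j)=O(T^{15}),\qquad\sum_{i,j}\phi(i,j)=O(2^TT^{15}).\tag{5.10}$$

The vector $\psi$ vanishes off the bad elements, and $\tilde c_S$ is $2$-Lipschitz for $d_S$. Hence

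$$|\langle\psi,x_M-x_*\rangle|\le2\sum_{i,j}\phi(i,j)\sum_{a\in\mathcal A}d_{S_\ell(a^P,r)}(i,j)\,\bigl(\mathbf 1[i\text{ bad}]+\mathbf 1[j\text{ bad}]\bigr).\tag{5.11}$$

*(II) Bad elements are rare.* Fix a background and a labeling with the property in Lemma 5.1, and fix $i$. We claim that, for all but a fraction $2^{-3T}$ of the choices of $r$,

$$\Pr_{\ell,\omega,P}[i\text{ bad}]=O(T^{-18}).\tag{5.12}$$

Let $\mathcal B(P,r)$ be the event that $(c'_{S_\ell(a^P,r)}(i))_a$ is not $\mathcal N$-simple. By Lemma 4.2(ii), replacing badness by $\mathcal B$ changes the probability in (5.12) by at most $4T\gamma=4T^{-18}$. The event $\mathcal B$ involves only the rows of the columns of $P$.

For fixed $\ell,\omega,P$ and $r_{P_l}$, let $\beta_l$ be the probability of $\mathcal B$ over the other rows. If $\mathcal B$ occurs, two members of $\mathcal A$ that agree on the $l$th pair receive different values. Apply (5.3) with $D=D_i$ and $C=\{P_l\}$. For every $P$ and $r_{P_l}$ we obtain

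$$\mathbb E_{\ell,\omega}\,\beta_l\le(4T)^2(2T+4)T^{-40}=O(T^{-37}).$$

Let $\mathcal B'$ be the event that $\mathcal B$ occurs and $\beta_l\le T^{-18}$ for all $l$. By Markov's inequality, $\Pr_{\ell,\omega,P}[\mathcal B-\mathcal B']=O(T^{-18})$ for every $r$.

To estimate $\mathcal B'$, fix $\ell$ and $\omega$. Draw $3T$ independent copies of $P$ in succession, and expose the row of a column when that column first occurs. Given the past, a new copy uses two or more exposed columns with probability at most

$$\binom T2(3T/G)^2\le5T^{-18}.$$

If it uses exactly one, say $P_l$, then $\beta_l$ is already determined. Either $\beta_l>T^{-18}$, which excludes $\mathcal B'$, or $\mathcal B$ has conditional probability at most $T^{-18}$. If it uses none, expose $r_{P_1}$ first and argue in the same way. Therefore

$$\mathbb E_r\bigl(\Pr_P[\mathcal B']\bigr)^{3T}\le(6T^{-18})^{3T}.$$

By Jensen's inequality, the same bound holds with $\Pr_{\ell,\omega,P}$ in place of $\Pr_P$. Thus $\Pr_{\ell,\omega,P}[\mathcal B']\le12T^{-18}$ for all but a fraction $2^{-3T}$ of the choices of $r$. This proves (5.12).

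*(III) Weighting by distance.* Fix $a$ and $i\ne j$. Put $A_\ell=d_{S_\ell(a^P,r)}(i,j)$ and $A^*_\ell=d_{S_\ell(a^*,r)}(i,j)$. If $A_\ell>3A^*_\ell$, then the two states have $D_{ij}$-distance $1$. Hence

$$A_\ell\,\mathbf 1[i\text{ bad}]\le3\bigl(\max_hA^*_h\bigr)\mathbf 1[i\text{ bad}]+\bigl(\max_hA_h\bigr)D_{ij}\bigl(S_\ell(a^P,r),S_\ell(a^*,r)\bigr).\tag{5.13}$$

Suppose that the property in Lemma 5.1 holds. The first maximum does not depend on $\ell,\omega,P$, so (5.12) applies to the first term. The second maximum does not depend on $\ell$ or on the rows outside $P$. By (5.3), with $C$ the set of columns of $P$, its multiplier has conditional mean $O(LT^{-40})=O(T^{-28})$.

Given $\mathcal Y,P,r$, the sequences $A_h$ and $A_h^*$ are martingales with values in $[2^{-T},2^T]$. Integrating Doob's maximal inequality gives

$$\mathbb E\max_hA_h\le A_0\bigl(1+\ln(2^T/A_0)\bigr)\le3TA_0,$$

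and likewise for $A^*$. Let $\varepsilon(\mathcal Y)$ be the conditional probability that the property in Lemma 5.1 fails. On that event, and for the exceptional rows in (5.12), use $A_\ell\le2^T$. The sum over $a$ of the means of $A_0+A_0^*$ is at most $8Td_\lambda(i,j)$. We conclude that

$$\sum_a\mathbb E\bigl[A_\ell\mathbf 1[i\text{ bad}]\bigm|\mathcal Y\bigr]\le O(T^{-16})\,d_\lambda(i,j)+O(T2^T)\bigl(2^{-3T}+\varepsilon(\mathcal Y)\bigr).$$

The same estimate holds with $j$ bad. Substitute both into (5.11), and use (5.10) and $\mathbb E\,\varepsilon(\mathcal Y)\le2^{-3T}$. The result is $O(T^{-1})+O(T^{16}2^{-T})$. Q.E.D.

## 6. Submodular Relaxations of Perfect Matching

We apply Theorem 5.2 to the two perfect matchings of a cycle of length $2T$.

(Proof of Theorem 2.1) We continue with the assumption made in Section 4. Let

$$\mathcal N=\{\{1,2\},\{3,4\},\dots,\{2T-1,2T\}\},\qquad\mathcal N'=\{\{2,3\},\{4,5\},\dots,\{2T,1\}\}.$$

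Let $\mathcal A_1$ consist of the segments $[2l-1]$, for $l\in[T]$, and their complements in $[2T]$. Each member splits exactly one pair of $\mathcal N$ and exactly one pair of $\mathcal N'$. Let $\mathcal A_3$ consist of the sets $\{2l-1,2l+1,2l+3\}$, for $l\in[T]$ and read modulo $2T$, and their complements. Each member splits exactly three pairs of $\mathcal N$. Both families have $2T$ members, and in each the cardinalities sum to $2T^2$.

For $v\in\mathbb R^{\mathcal A_1\cup\mathcal A_3}$, let $\Sigma_1(v)$ and $\Sigma_3(v)$ be the sums over the two families. Sort the $2T$ numbers $v_a$ with $a\in\mathcal A_1$. Let $\mu'(v)$ be the sum of those with ranks

$$1,\ 2,\ T,\ T+1,\ 2T-1,\ 2T,$$

and let $\mu(v)$ be the sum of the others.

Suppose that $v$ is $\mathcal N$-simple, with respect to a pair $e$. Let $v_0$ be its value on sets disjoint from $e$, and $v_2$ its value on sets containing $e$. Each of $v_0,v_2$ occurs $T-1$ times in $\mathcal A_1$ and $T-3$ times in $\mathcal A_3$. Each of the two ways of splitting $e$ occurs once in $\mathcal A_1$ and three times in $\mathcal A_3$. In the sorted list, ranks $3,\dots,T-1$ therefore hold $\min\{v_0,v_2\}$, and ranks $T+2,\dots,2T-2$ hold $\max\{v_0,v_2\}$. Hence

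$$\mu(v)=(T-3)(v_0+v_2)=\frac{T-3}{2T}\bigl(3\Sigma_1(v)-\Sigma_3(v)\bigr).\tag{6.1}$$

Each pair of $\mathcal N'$ has just two distinct intersections with the members of $\mathcal A_1$, and each occurs $T$ times. So every $\mathcal N'$-simple vector satisfies

$$\mu'(v)=\frac3T\,\Sigma_1(v).\tag{6.2}$$

In each of (6.1) and (6.2), the difference between the first and last expressions is a $6T$-Lipschitz function on all of $\mathbb R^{\mathcal A_1\cup\mathcal A_3}$.

Perform the experiment of Section 5, with $M=M(\mathcal N)$ and $M'=M(\mathcal N')$. Apply $\mu,\mu',\Sigma_1,\Sigma_3$ coordinatewise to the vectors $\tilde c_a$, and use the same symbols for the resulting vectors in $\mathbb R^E$. Theorem 5.2 gives

$$\mathbb E\langle\mu,x_M-x_*\rangle=\frac{T-3}{2T}\,\mathbb E\langle3\Sigma_1-\Sigma_3,x_M-x_*\rangle+O(1),\tag{6.3}$$

$$\mathbb E\langle\mu',x_{M'}-x_*\rangle=\frac3T\,\mathbb E\langle\Sigma_1,x_{M'}-x_*\rangle+O(1).\tag{6.4}$$

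We evaluate the right-hand sides. Let $S=S_\ell(p(a))$. None of the sets $U$ averaged in $S$ splits an edge of $J_0$. A uniformly random perfect matching of $Z$ has on average $|a|(m-|a|)/(m-1)$ edges leaving $p(a)$. This number is at most $|a|$ and equals $|a|+O(1/T)$. By (4.2) and (2.7),

$$\sigma_S(x_*)\le|a|-\rho/2,\qquad\langle c_S,x_M-x_*\rangle=|a|-k(p(a),M)+O(1/T).\tag{6.5}$$

The same holds for $M'$. By Lemma 4.2(i) and Theorem 3.2, replacing $c_S$ by $\tilde c_a$ changes the inner product by $O(\eta KT)=O(1/T)$.

It follows that $\langle\Sigma_1,x_M-x_*\rangle$ and $\langle\Sigma_1,x_{M'}-x_*\rangle$ both equal $2T(T-1)+O(1)$, while $\langle\Sigma_3,x_M-x_*\rangle=2T(T-3)+O(1)$. Adding (6.3) and (6.4), we obtain

$$\mathbb E\bigl[\langle\mu,x_M-x_*\rangle+\langle\mu',x_{M'}-x_*\rangle\bigr]=2T(T-3)+6(T-1)+O(1)=2T^2+O(1).\tag{6.6}$$

On the other hand, $\mu$ and $\mu'$ are sums of complementary sets of the sorted vectors. Since $\eta K=O(T^{-2})$, it follows from (2.4), (2.5), Corollary 3.3 and (6.5) that every outcome satisfies

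$$\langle\mu,x_M-x_*\rangle+\langle\mu',x_{M'}-x_*\rangle\le\sum_{a\in\mathcal A_1}\hat g_{x_*}(\tilde c_a)\le(1+\eta K)(2T^2-T\rho)\le2T^2-T\rho+O(1).\tag{6.7}$$

Comparing (6.6) and (6.7) gives $T\rho=O(1)$. This contradicts (4.1) for large $n$. Q.E.D.

The theorem also applies to maximum-weight matching.

**Corollary 6.1:** Under the hypotheses of Theorem 2.1, there are $z\in Q$ and an odd set $U$ such that the sum of $z$ over the edges inside $U$ exceeds $(|U|-n^{-1/200})/2$. In particular, for large even $n$, a submodular relaxation of the matching polytope of $K_n$ that is within a factor $1+1/(2n)$ of the optimum for all nonnegative weights has size greater than $2^{n^{1/200}}$.

(Proof) Impose the equations $z(\delta(\{v\}))=1$ for $v\in V$. This does not change the size. Take $z$ and $U$ from Theorem 2.1. Then $|U|\ge3$, and the sum inside $U$ equals $(|U|-z(\delta(U)))/2$. A matching has at most $(|U|-1)/2$ edges inside $U$, and the ratio of these two numbers exceeds $1+1/(2n)$. Q.E.D.

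**Remark 6.1:** Nonnegativity and the degree constraints alone bound the sum inside $U$ by $|U|/2$. In the worst case, therefore, adding submodular constraints of the permitted size removes only a vanishing fraction of the violation of the odd set inequalities.

**Remark 6.2:** Theorem 2.1 includes exact formulations of the perfect matching polytope. Passing to a face or a projection does not increase the size of a submodular formulation. By the reduction in [22], the traveling salesman polytope on $n$ cities therefore requires size $2^{\Omega(n^{1/200})}$ as well.

**Remark 6.3:** Applying [9, Theorem 3.2] to the lattice of tight sets shows that every cone of feasible directions of $\partial f(A)$ has $O(|E|^2)$ generators. Lower bounds for linear formulations of radial cones, such as those in [21], thus transfer to submodular formulations. This route gives no superpolynomial bound for perfect matching, whose radial cones have linear formulations of size $O(n^3)$ [20].

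**Remark 6.4:** The exponent $1/200$ has not been optimized. For exact linear formulations, the bound $2^{\Omega(n)}$ of [18] is stronger than ours. We have not proved such a bound for submodular formulations, and we do not know whether the gap in Theorem 2.1 can be made superpolynomial.
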